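\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{When Squared Loss Is Cheap:\\Design-Dependent Guarantees for Strategyproof Linear Regression}
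\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unconstrained linear regression with public features and private labels, where each agent minimizes their own expected squared error. \citet{huang2026} proved that on the worst design with $d$ coefficients, truthfulness costs a factor $d+1$ in accuracy, with or without randomization. We show that on broad classes of designs randomization removes the dependence on $d$. Our mechanisms add correlated noise to a linear fit and are exactly strategyproof in expectation.

If all leverage scores lie in $[\frac12+\theta,1-\eta]$, the ratio is $O(1/(\theta^2\eta))$, and the threshold $\frac12$ cannot be lowered. For \emph{every} design with $n$ agents of equal leverage and $d<n\le1.99d$, the optimal ratio is $n/(n-d)$, up to a factor logarithmic in this quantity. For arbitrary designs, a closed-form mechanism has ratio at most $\min\{d+1,1+1/\mathrm{gap}\}$, where the gap is that of a random walk on the agents. We also obtain constant ratios for pairwise comparisons on bounded-degree graphs covered by short cycles, where deterministic group-strategyproof mechanisms can need $\Omega(d)$.
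\end{abstract}

\section{Introduction}
\label{sec:introduction}

A person who supplies a label to a regression, and who is then served by the fitted model, can profit from exaggeration. Least squares moves only part of the way toward each report, so overstating the label brings the prediction closer to the truth. Strategyproof regression seeks rules that remove this motive without using money \citep{perote2004,dekel2010,chen2018}.

\citet{huang2026} recently determined the worst-case cost of such rules. With $d$ coefficients, the best deterministic mechanism has $d+1$ times the optimal squared error. Lotteries bring this factor below $2$ when agents minimize expected absolute error. When agents minimize expected \emph{squared} error, which is the loss that the regression itself uses, the factor stays at $d+1$. For a model with many coefficients, this suggests that risk-averse agents make truthful regression hopeless.

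That lower bound, however, is proved on a design with $d+1$ distinct feature vectors, which satisfy a single linear relation. The features are public, so the designer knows whether the design at hand resembles this one. What the designer needs is the price of truthfulness \emph{for that design}, together with a mechanism that attains it. Is the factor $d+1$ typical of squared loss? Are lotteries useless for squared loss, or only useless on this instance?

\paragraph{Our results.}
We show that lotteries can reduce the price from order $d$ to a constant. Throughout, individual loss is squared error, the coefficients are unconstrained, and both truthfulness and accuracy are in expectation. Table~\ref{tab:results} lists the guarantees. They share one idea: an agent with squared loss dislikes variance, so noise that grows with their residual can act as a tax on exaggeration. The difficulty is that the output must remain a linear model, and noise aimed at one agent also reaches the others.

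First, we resolve this interference in closed form on every design (Theorem~\ref{thm:gff}). The mechanism multiplies the least-squares residuals by a Gaussian free field and refits. Its ratio never exceeds $d+1$. It is also at most $1+1/(1-\lambda_2)$, where $\lambda_2$ is the second eigenvalue of a random walk on the agents. For example, the ratio is at most $3$ for comparisons between all pairs of items.

Second, our main theorem dispenses with any assumption on how well this walk mixes (Theorem~\ref{thm:main}). It requires that the variance of each agent can be adjusted separately at bounded cost. Under this condition, noise matches the total cost of Clarke taxes up to a constant factor. The condition holds whenever all leverage scores exceed $\frac12$ by a constant, and for pairwise comparisons on any simple graph of bounded degree.

Third, we show that this guarantee is nearly tight design by design. On \emph{every} design with leverages at least $1-\eta$, every truthful mechanism has ratio $\Omega(1/(\eta\log(2/\eta)))$ (Theorem~\ref{thm:lower}). For equal leverages and $d<n\le1.99d$, the price is therefore $n/(n-d)$ up to a logarithmic factor. The value $d+1$ is this expression at $n=d+1$, and it falls to a constant at $n=1.5d$. At $n=2d+2$ it can be $d+1$ again (Proposition~\ref{prop:half}). We also give designs with constant price on which every deterministic group-strategyproof mechanism has ratio at least $(d+1)/2$ (Proposition~\ref{prop:separation}).

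Finally, for designs with a transitive symmetry, we obtain a bound that depends only on an average angle between feature vectors (Theorem~\ref{thm:symmetric}). It gives a constant ratio for trigonometric regression of any degree on $n\ge2d-1$ equally spaced points.

These results do not determine the price of every design, and the constant in the main theorem is large. Section~\ref{sec:discussion} describes what remains open.

\begin{table}[t]
\centering
\caption{Guarantees for squared individual loss. The previous bound for general designs was $d+1$. The leverage scores are $h_i$, and $\lambda_2$ and $\kappa$ are defined in Sections~\ref{sec:gff} and~\ref{sec:symmetric}.}
\label{tab:results}
\medskip
\begin{tabular}{@{}ll@{}}
\toprule
Design & Approximation ratio\\
\midrule
Arbitrary & $\min\{d+1,\ 1+1/(1-\lambda_2)\}$\\
$\frac12+\theta\le h_i\le1-\eta$ for all $i$ & $O(1/(\theta^2\eta))$\\
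Equal leverages, $d<n\le1.99d$ & $O(n/(n-d))$, tight up to a logarithm\\
Simple graph, degree $\le\Delta$, each edge on a cycle of length $\le\ell$ & $O(\Delta^4\ell)$\\
Transitive symmetry, $\kappa<1$ & $4/(1-\sqrt\kappa)^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Strategic regression.}
\citet{perote2004}, \citet{dekel2010} and \citet{chen2018} develop truthful rules based on medians and absolute-loss minimization. Absolute-loss minimization already has a constant ratio when the normalized $\ell_1$ and $\ell_2$ norms are equivalent on the prediction space. Proposition~\ref{prop:separation} shows that our hypotheses go beyond this case. The closest work is \citet{huang2026}. We use their model, their envelope formula for squared loss, and their argument for duplicated agents. Their lotteries are built on volume sampling \citep{derezinski2017}, whose dependence on the design is studied by \citet{rhee2026}. Our mechanisms do not sample agents to interpolate.

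\paragraph{Substitutes for payments.}
Replacing the taxes of \citet{clarke1971} by a deliberate loss of utility is the idea of money burning \citep{hartline2008} and of the partial allocation mechanism \citep{cole2013}. In those settings, the designer can penalize one agent and leave the others alone. A shared linear model does not offer this option directly.

\paragraph{Residuals and leverage.}
Refitting to randomly rescaled residuals is the wild bootstrap \citep{wu1986}. Our first mechanism draws the multipliers from a discrete Gaussian free field \citep[see][]{sheffield2007}. The underlying Laplacian is familiar as the derivative of the leverage scores with respect to row weights \citep{lee2014}. Inverting the entrywise square of a projector is standard in variance estimation under heteroskedasticity, where leverage $\frac12$ also appears as a threshold \citep{rao1970,cattaneo2018,dobriban2018}. That literature inverts the square of the residual projector. We apply the same device to the complementary projector.

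\section{Model and preliminaries}
\label{sec:model}

\paragraph{Data and geometry.}
The design $X\in\R^{n\times d}$ is public and has rank $d$. Agent $i$ holds a private label $y_i\in\R$. A mechanism is a measurable map from reports $y\in\R^n$ to random predictions $Z(y)$ in the column space $L$ of $X$. Let $H$ be the orthogonal projector onto $L$, and let $P=I-H$. The leverage scores are $h_i=H_{ii}$, and $D=\diag(h_1,\dots,h_n)$. We assume $0<h_i<1$. An agent with $h_i=0$ always receives $0$, and an agent with $h_i=1$ can be fitted exactly without affecting anyone else, so both can be set aside.

We write $\circ$ for the entrywise product, $A_{i\cdot}$ for row $i$ of $A$, and $A^+$ for the pseudoinverse. Unmarked norms are Euclidean or operator norms. We often use the Schur product theorem in the following form: if $A\succeq0$ and $B\preceq B'$, then $A\circ B\preceq A\circ B'$.

\paragraph{Social objective.}
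The least-squares optimum is $\OPT(y)=\norm{Py}^2$. A mechanism has ratio at most $c$ if $\E\norm{Z(y)-y}^2\le c\OPT(y)$ for all $y$.

\paragraph{Individual incentives.}
A mechanism is \emph{strategyproof in expectation} (SPIE) if
\[
\E(Z_i(y)-y_i)^2\le\E(Z_i(t,y_{-i})-y_i)^2\qquad\text{for all } i,\ y,\ t.
\]
The \emph{price} $\rho(X)$ is the infimum of the ratios of SPIE mechanisms on $X$. \citet{huang2026} prove that $\rho(X)\le d+1$, with equality on the \emph{balanced design}, which has $n=d+1$ and $L=\{z:\sum_iz_i=0\}$. A deterministic mechanism is \emph{group-strategyproof} if no joint misreport strictly helps some member of a coalition while hurting none of them.

Our upper bounds use lotteries over linear rules. For these, truthfulness is a condition on second moments.

\begin{lemma}[Linear lotteries]
\label{lem:linear}
Let $M$ be a matrix with $PM=0$ and $MH=H$, and put $R=I-M$. Let $T$ be a centered, square-integrable random matrix with $T=HTP$, drawn independently of the reports. If
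\begin{equation}
\E[T_{ii}\,T_{i\cdot}]=M_{ii}\,R_{i\cdot}\qquad\text{for every }i,
\label{eq:ic}
\end{equation}
then $Z(y)=(M+T)y$ is SPIE. Its ratio is $\norm{R^\top R+\E T^\top T}$.
\end{lemma}

\begin{proof}
The output lies in $L$. If agent $i$ reports $y_i+\delta$, their error is $((T-R)y)_i+\delta(M_{ii}+T_{ii})$. Its expected square is a convex quadratic in $\delta$. The linear coefficient is $2(\E[T_{ii}(Ty)_i]-M_{ii}(Ry)_i)$, which vanishes by \eqref{eq:ic}. The truthful social cost is $\norm{Ry}^2+\E\norm{Ty}^2$, and both terms depend on $y$ only through $Py$.
\end{proof}

\section{A closed-form mechanism for every design}
\label{sec:gff}

\paragraph{A random walk on the agents.}
Since $\sum_jH_{ij}^2=h_i$, the numbers $\pi(i,j)=H_{ij}^2/h_i$ are transition probabilities. The matrix $\pi$ is similar to $D^{-1/2}(H\circ H)D^{-1/2}\succeq0$, so its eigenvalues satisfy $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n\ge0$. The associated graph Laplacian is
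\[
\Lap=D-H\circ H=H\circ P.
\]

\paragraph{Mechanism: free-field bootstrap.}
Draw $\xi\sim N(0,\Lap^+)$ and return
\begin{equation}
Z(y)=Hy+H(\xi\circ Py).
\label{eq:gff}
\end{equation}
In words, multiply each residual by $\xi_i$, regress the result on the features, and add this fit to the least-squares fit. The noise changes agent $i$'s influence on their own prediction by $(\Lap\xi)_i$. The covariance is chosen so that, in effect, this change is correlated only with the agent's own multiplier.

\begin{theorem}[Free-field bootstrap]
\label{thm:gff}
On every design, the mechanism \eqref{eq:gff} is SPIE, satisfies $\E Z(y)=Hy$, and has ratio at most $d+1$. If $\lambda_2<1$, its ratio is also at most
\[
\min\left\{1+\frac1{1-\lambda_2},\quad
2+\max_i\sum_{t\ge1}\left(\frac{\pi^t(i,i)}{h_i}-\frac1d\right)\right\}.
\]
\end{theorem}

\begin{proof}
Define a linear map $J$ from vectors to matrices by $J\xi=H\diag(\xi)P$, and put $T=J\xi$. In the Frobenius inner product, $\ip{Je_i}{Je_j}=H_{ij}P_{ij}$, so $J^*J=\Lap$. The covariance operator of $T$ is therefore $J(J^*J)^+J^*$, the orthogonal projector onto the range of $J$. Since $T_{ii}=\ip{T}{Je_i}$, we get
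\[
\E[T_{ii}T]=Je_i=He_ie_i^\top P.
\]
Row $i$ of this matrix is $h_iP_{i\cdot}$. This is \eqref{eq:ic} with $M=H$, so the mechanism is SPIE with ratio $1+\norm{\E T^\top T}$.

Let $u_1,\dots,u_d$ be an orthonormal basis of $L$. A projector has norm at most one, so $\E\norm{Tv}^2=\sum_k\E\ip{T}{u_kv^\top}^2\le d\norm v^2$. This proves the bound $d+1$.

Now suppose $\lambda_2<1$. Let $\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $D^{-1/2}(H\circ H)D^{-1/2}$, where $\phi_1(i)=\sqrt{h_i/d}$. Put
\[
C=\sum_{k\ge2}\frac{D^{-1/2}\phi_k\phi_k^\top D^{-1/2}}{1-\lambda_k},
\qquad
C'=\sum_{k\ge2}\frac{\lambda_k\,D^{-1/2}\phi_k\phi_k^\top D^{-1/2}}{1-\lambda_k}.
\]
Then $\Lap C\Lap=\Lap$, so $JCJ^*$ is the same projector, and we may take $\xi\sim N(0,C)$ without changing the law of $T$. Hence $\E T^\top T=P(H\circ C)P$.

Because $C\preceq D^{-1}/(1-\lambda_2)$ and $H\circ D^{-1}=I$, we have $\norm{H\circ C}\le1/(1-\lambda_2)$. Also $C\preceq D^{-1}+C'$, so $H\circ C\preceq I+I\circ C'$. Expanding $\lambda_k/(1-\lambda_k)$ as a geometric series gives $C'_{ii}=\sum_{t\ge1}(\pi^t(i,i)/h_i-1/d)$.
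\end{proof}

On the balanced design, $\lambda_2=1-1/d$, so the spectral bound equals the optimal value $d+1$. If the rows are $e_u-e_v$ for all pairs among $q\ge3$ items, the eigenvalues of $\pi$ other than $\lambda_1$ lie in $\{1/2,1/q\}$, and the ratio is at most $3$. (Here and below, one coefficient per connected component of a comparison graph is fixed to obtain full rank.) If the rows are all vectors in $\{\pm1\}^d$ with $d\ge3$, then $\lambda_2=2/d$, and the ratio is at most $2+2/(d-2)$.

\section{Guarantees without mixing}
\label{sec:main}

The bounds above deteriorate when the walk has a bottleneck, because the free field then has large, slowly varying components. We would like to discard those components. Doing so disturbs the incentive equations slightly, and exact truthfulness requires a repair. We give two ways to make it.

\subsection{Separated designs: an upper bound}
\label{sec:separated}

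Call the design \emph{$K$-separated} if, for every agent $j$, there are symmetric matrices $A^j$ and $B^j$ with columns in $L$ such that
\begin{equation}
A^j_{ii}=\mathbf 1_{\{i=j\}},\qquad
-B^j\preceq A^j\preceq B^j,\qquad
\tr B^j\le K,\qquad
\sum_jB^j\preceq KI.
\label{eq:separated}
\end{equation}
Thus $(B^j\pm A^j)/2$ are the covariances of two random linear models whose variances agree at every agent except $j$. Necessarily $K\ge1$. Two agents with identical features cannot be separated.

Define the unit vectors $p_i=Pe_i/\sqrt{1-h_i}$ and the number
\[
\beta=\Big\lVert\sum_ip_ip_i^\top\Big\rVert
=\max_{r\in L^\perp,\ \norm r=1}\sum_i\frac{r_i^2}{1-h_i}
\le\max_i\frac1{1-h_i}.
\]
If least squares is run with Clarke taxes and the residual is $r$, then agent $i$'s loss plus tax equals $r_i^2/(1-h_i)$. So $\beta$ is the ratio that this mechanism would have if its taxes were counted as social cost.

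\begin{theorem}[Noise replaces taxes]
\label{thm:main}
Every $K$-separated design admits an SPIE mechanism with $\E Z(y)=Hy$ and ratio at most $1+1452K^2\beta$.
\end{theorem}

\paragraph{Covariance operators.}
Let $\mathcal T=\{T:T=HTP\}$, with the Frobenius inner product, and let $E_i=He_ip_i^\top\in\mathcal T$. For a self-adjoint operator $\bC$ on $\mathcal T$, define
\[
s_i(\bC)=(\bC E_i)^\top e_i\in L^\perp,
\qquad
\cost(\bC)=\max_{v\in L^\perp,\ \norm v=1}\ \sum_i\ip{He_iv^\top}{\bC(He_iv^\top)}.
\]
Each $s_i$ is linear, and $\cost$ is monotone and subadditive. Suppose $\bC\succeq0$, and let $T$ be a centered Gaussian element of $\mathcal T$ with covariance $\bC$. Since $T_{ii}=\sqrt{1-h_i}\,\ip{T}{E_i}$, Lemma~\ref{lem:linear} shows that $Z=(H+T)y$ is SPIE with ratio $1+\cost(\bC)$, provided that
\begin{equation}
s_i(\bC)=h_ip_i\qquad\text{for every }i.
\label{eq:target}
\end{equation}
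The identity operator solves \eqref{eq:target} at cost $d$. We need a cheaper solution.

For symmetric matrices $A=HAH$ and $S=PSP$, write $A\otimes S$ for the operator $T\mapsto ATS$. It is positive semidefinite when $A$ and $S$ are. Moreover,
\begin{equation}
s_i(A\otimes S)=A_{ii}\,Sp_i,
\qquad
\sum_i\ip{He_iv^\top}{(A\otimes S)(He_iv^\top)}=\tr(A)\,v^\top Sv.
\label{eq:tensor}
\end{equation}

Fix $\varepsilon=(22K)^{-2}$ and $b=\beta/\varepsilon$. Say that a family $\delta_1,\dots,\delta_n\in L^\perp$ has \emph{size at most $t$} if
\[
\max_i\norm{\delta_i}\le t
\qquad\text{and}\qquad
\sum_i\delta_i\delta_i^\top\preceq bt^2I.
\]
Let $\bF=\sum_i\ip{E_i}{\cdot}E_i$. Let $\Pi$ be its spectral projector for the eigenvalues greater than $\varepsilon$, and put $\Pi'=I-\Pi$. The free-field bootstrap has as its covariance the projector onto the whole range of $\bF$. The first lemma shows that the truncation $\Pi$ is cheap and nearly solves \eqref{eq:target}.

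\begin{lemma}[Truncation]
\label{lem:truncate}
We have $\cost(\Pi)\le b$ and $\norm{\Pi'E_i}_F^2\le\varepsilon$ for all $i$. The family $h_ip_i-s_i(\Pi)$ has size at most $\sqrt\varepsilon$.
\end{lemma}

\begin{proof}
We have $\Pi\preceq\bF/\varepsilon$ and $\cost(\bF)=\norm{\sum_ih_ip_ip_i^\top}\le\beta$. This gives the first claim. The second follows from
\[
\norm{\Pi'E_i}_F^4=\ip{E_i}{\Pi'E_i}^2\le\ip{\Pi'E_i}{\bF\Pi'E_i}\le\varepsilon\norm{\Pi'E_i}_F^2.
\]
Put $\delta_i=h_ip_i-s_i(\Pi)=s_i(\Pi')$. This vector is a row of $\Pi'E_i$, so $\norm{\delta_i}\le\sqrt\varepsilon$.

Let $\Theta$ be the spectral projector of the Gram matrix $(\ip{E_i}{E_j})_{i,j}$ for the eigenvalues at most $\varepsilon$. The singular value decomposition of the map $e_i\mapsto E_i$ gives $\Pi'E_i=\sum_j\Theta_{ij}E_j$. Therefore $\delta_i=\sum_j(H\circ\Theta)_{ij}p_j$. Since $0\preceq H\circ\Theta\preceq H\circ I\preceq I$, every unit vector $v$ satisfies
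\[
\sum_i\ip{\delta_i}{v}^2\le\sum_j\ip{p_j}{v}^2\le\beta=b\varepsilon.\qedhere
\]
\end{proof}

Separation lets us cancel this error with an operator that need not be positive semidefinite. On the range of $\Pi$, the noise already present absorbs its negative part. On the complement, we add more noise. This extra noise has little effect on incentives, because each $E_i$ has only a small component there.

\begin{lemma}[Halving the error]
\label{lem:halve}
Suppose the design is $K$-separated and $(\delta_i)$ has size at most $t>0$. There is a self-adjoint operator $\bU$ such that $(\delta_i-s_i(\bU))$ has size at most $t/2$, and
\[
\bU\succeq-6Kt\,\Pi,\qquad \norm{\bU}\le9Kt,\qquad \cost(\bU)\le22Kbt.
\]
\end{lemma}

\begin{proof}
\textbf{A signed correction.}
Put
\[
S_j=\delta_jp_j^\top+p_j\delta_j^\top-\ip{\delta_j}{p_j}p_jp_j^\top,
\qquad
Q_j=2t\,p_jp_j^\top+t^{-1}\delta_j\delta_j^\top.
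\]
Then $S_jp_j=\delta_j$ and $\pm S_j\preceq Q_j\preceq3tP$. Also $\sum_jQ_j\preceq(2\beta+b)tP\preceq2btP$. Define
\[
\bS=\sum_jA^j\otimes S_j,\qquad \bM=\sum_jB^j\otimes Q_j.
\]
By \eqref{eq:separated} and \eqref{eq:tensor},
\[
s_i(\bS)=\delta_i,\qquad 0\preceq\bM\preceq3Kt\,I,\qquad \cost(\bM)\le2Kbt.
\]
Moreover $\pm\bS\preceq\bM$. This follows term by term from the identity
\[
2(B\otimes Q\pm A\otimes S)=(B+A)\otimes(Q\pm S)+(B-A)\otimes(Q\mp S).
\]

\textbf{Restoring positivity.}
Let $\bR=2\Pi'\bM\Pi'$ and $\bU=\bS+\bR$. A positive semidefinite quadratic form $q$ satisfies $q(x\pm x')\le2q(x)+2q(x')$. Applying this to the form of $\bM$ gives
\[
\bM\preceq2\Pi\bM\Pi+\bR\preceq6Kt\,\Pi+\bR,
\qquad
\bR\preceq4\bM+4\Pi\bM\Pi\preceq4\bM+12Kt\,\Pi.
\]
The first inequality yields $\bU\succeq\bR-\bM\succeq-6Kt\,\Pi$. The second, with Lemma~\ref{lem:truncate}, yields $\cost(\bR)\le20Kbt$. Hence $\cost(\bU)\le\cost(\bM)+\cost(\bR)\le22Kbt$. Also $\norm{\bS}\le3Kt$ and $\norm{\bR}\le6Kt$, so $\norm{\bU}\le9Kt$.

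\textbf{The remaining error.}
It equals $-s_i(\bR)$. Since $\bR=\Pi'\bR\Pi'$, Lemma~\ref{lem:truncate} gives
\[
\norm{s_i(\bR)}\le\norm{\bR E_i}_F\le6Kt\sqrt\varepsilon\le t/2,
\qquad
\ip{E_i}{\bR E_i}\le6Kt\varepsilon.
\]
For a unit vector $v\in L^\perp$, we have $\ip{s_i(\bR)}{v}=\ip{He_iv^\top}{\bR E_i}$. Cauchy--Schwarz for the form of $\bR\succeq0$ now gives
\[
\sum_i\ip{s_i(\bR)}{v}^2\le6Kt\varepsilon\cdot\cost(\bR)\le120K^2\varepsilon\,bt^2\le b(t/2)^2,
\]
because $120/484<1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with the error from Lemma~\ref{lem:truncate}. Apply Lemma~\ref{lem:halve} repeatedly with $t_k=2^{-k}\sqrt\varepsilon$ for $k\ge0$, obtaining operators $\bU_k$. We have $\sum_kt_k=1/(11K)$. The series $\bC=\Pi+\sum_k\bU_k$ converges. The errors tend to zero, so $\bC$ solves \eqref{eq:target} exactly. Finally,
\[
\bC\succeq\left(1-\tfrac6{11}\right)\Pi\succeq0,
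\qquad
\cost(\bC)\le b+2b=1452K^2\beta.\qedhere
\]
\end{proof}

The iteration serves only to bound the cost. The cheapest $\bC\succeq0$ satisfying \eqref{eq:target} is the solution of a semidefinite program of polynomial size, which depends only on the public features. We next verify separation in two settings.

\begin{corollary}[Leverage above one half]
\label{cor:leverage}
If $\frac12+\theta\le h_i\le1-\eta$ for all $i$, where $\theta,\eta>0$, then $\rho(X)\le1+1452/(\theta^2\eta)$.
\end{corollary}

\begin{proof}
In row $i$ of $H\circ H$, the diagonal entry exceeds the sum of the other entries by $h_i(2h_i-1)\ge\theta$. Looking at a largest coordinate of $x$ shows that $\norm{(H\circ H)x}_\infty\ge\theta\norm x_\infty$. So $H\circ H$ has a symmetric inverse, whose rows and columns have $\ell_1$ norm at most $1/\theta$. Let $g^j$ be its $j$-th column. The matrices $A^j=H\diag(g^j)H$ and $B^j=H\diag(|g^j|)H$ satisfy \eqref{eq:separated} with $K=1/\theta$. Also $\beta\le1/\eta$.
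\end{proof}

In a \emph{comparison design}, the agents are the oriented edges of a graph. The coefficients are scores on the vertices, and each edge's prediction is the difference between the scores at its ends.

\begin{corollary}[Pairwise comparisons]
\label{cor:graph}
Suppose the graph is simple, its degrees are at most $\Delta$, and every edge lies on a cycle of length at most $\ell$. Then $\rho(X)\le1+1452\Delta^4\ell$.
\end{corollary}

\begin{proof}
Let $g_u\in L$ be the prediction vector when vertex $u$ has score $1$ and all others have score $0$. For an edge $j=uv$, simplicity gives $g_u\circ g_v=-e_j$. Take
\[
A^j=-\tfrac12(g_ug_v^\top+g_vg_u^\top),\qquad B^j=\tfrac12(g_ug_u^\top+g_vg_v^\top).
\]
Then $B^j\pm A^j\succeq0$ and $\tr B^j\le\Delta$. The Laplacian of the graph has norm at most $2\Delta$, so $\sum_jB^j\preceq\frac\Delta2\sum_ug_ug_u^\top\preceq\Delta^2I$. Thus $K=\Delta^2$ suffices. The signed indicator of a cycle lies in $L^\perp$, so $1-h_j\ge1/\ell$ and $\beta\le\ell$.
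\end{proof}

\subsection{Lower bounds}
\label{sec:lower}

The dependence on $\eta$ is necessary on each individual design, up to a logarithm. The following bound covers all SPIE mechanisms, whether linear or not.

\begin{theorem}[A lower bound for each design]
\label{thm:lower}
If $h_i\ge1-\eta$ for all $i$, where $0<\eta\le1$, then
\[
\rho(X)\ge\frac1{\eta\,(1+4\ln(12/\eta))}.
\]
\end{theorem}

\begin{proof}
Take an SPIE mechanism with finite ratio $c$. Put $m=n-d$, $C_i(y)=\E(Z_i(y)-y_i)^2$ and $\mu(y)=y-\E Z(y)$. Then
\[
P\mu(y)=Py,\qquad \norm{\mu(y)}^2\le\sum_iC_i(y)\le c\norm{Py}^2.
\]
We recall the envelope argument of \citet{huang2026}. With $y_{-i}$ fixed, truthfulness makes $C_i(y)-y_i^2$ a minimum of affine functions of $y_i$, with supergradient $-2\E Z_i(y)$. So $C_i$ is locally Lipschitz in $y_i$, with derivative $2\mu_i$ almost everywhere.

For $a>0$, let $Q=P+aH$, and draw $y\sim N(0,Q^{-1})$. Then $\E\sum_iC_i\le cm$. Put $q_i=Q_{ii}\le\eta+a$ and $g_i=(Qy)_i/\sqrt{q_i}$. The variable $g_i$ is standard normal and independent of $y_{-i}$, and $\partial g_i/\partial y_i=\sqrt{q_i}$. By Cauchy--Schwarz,
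\begin{equation}
\sum_i\sqrt{q_i}\,\E[g_i\mu_i]=\E\norm{Py}^2+a\,\E\ip{Hy}{\mu}\ge m-\sqrt{adcm}.
\label{eq:lower-one}
\end{equation}

Let $\tau^2=4\ln(12/\eta)$. Let $\varphi$ be the odd function equal to $x$ on $[0,\tau]$, to $2\tau-x$ on $[\tau,2\tau]$, and to $0$ beyond. Then $x\varphi(x)-\varphi'(x)\le\tau^2+1$ almost everywhere. Gaussian integration by parts in $y_i$ gives
\begin{equation}
\sum_i\sqrt{q_i}\,\E[\varphi(g_i)\mu_i]
=\sum_i\frac{q_i}2\,\E\big[(g_i\varphi(g_i)-\varphi'(g_i))C_i\big]
\le\frac{\eta+a}2(\tau^2+1)cm.
\label{eq:lower-two}
\end{equation}
For a standard normal $g$,
\[
\E(g-\varphi(g))^2\le e^{-\tau^2/4}\,\E[g^2e^{g^2/4}]=2^{3/2}\eta/12<\eta/4.
\]
Since $\sum_iq_i=m+ad$, the left sides of \eqref{eq:lower-one} and \eqref{eq:lower-two} differ by at most $\frac12\sqrt{\eta(m+ad)cm}$. Letting $a\to0$ and dividing by $m$, we obtain
\[
1\le\tfrac12\eta c(\tau^2+1)+\tfrac12\sqrt{\eta c}.
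\]
If $\eta c\ge1$, the claim holds. Otherwise this inequality forces $\eta c(\tau^2+1)\ge1$.
\end{proof}

\begin{corollary}[Equal leverages]
\label{cor:equal}
Suppose all leverages are equal and $d<n\le(2-\alpha)d$ for some $\alpha>0$. With $\omega=n/(n-d)$,
\[
\frac{\omega}{1+4\ln(12\omega)}\le\rho(X)\le1+\frac{24000}{\alpha^2}\,\omega.
\]
\end{corollary}

\begin{proof}
Each leverage equals $d/n=1-1/\omega\ge\frac12+\frac\alpha4$. Apply Theorem~\ref{thm:lower} and Corollary~\ref{cor:leverage}.
\end{proof}

\paragraph{The threshold is sharp.}
One might expect additional agents always to help. The duplication argument of \citet{huang2026} shows otherwise.

\begin{proposition}
\label{prop:half}
For every $d$, there is a design with $n=2d+2$ and all leverages equal to $\frac12-\frac1{2d+2}$ such that $\rho(X)=d+1$.
\end{proposition}

\begin{proof}
List every row of the balanced design twice. An SPIE mechanism for this design, run on duplicated reports, defines a mechanism for the balanced design. Cost and optimum are both halved, so the ratio does not increase. To see that the new mechanism is SPIE, change the reports of two copies one after the other. The copies have the same true label and receive the same prediction, so neither step lowers their expected loss.
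\end{proof}

\paragraph{Earlier mechanisms do not achieve these bounds.}
For $k\ge3$, the \emph{ring of triangles} has edges $v_gv_{g+1}$, $v_gw_g$ and $w_gv_{g+1}$ for $g\in\mathbb Z/k\mathbb Z$, oriented as written. Its comparison design has $d=2k-1$. By Corollary~\ref{cor:graph}, its price is bounded by an absolute constant.

\begin{proposition}
\label{prop:separation}
On the ring of triangles, every deterministic group-strategyproof mechanism has ratio at least $(d+1)/2$. The same holds for every lottery over fits that interpolate $d$ linearly independent observations.
\end{proposition}

\begin{proof}
Order the edges of each triangle as above. Let $\sigma_g$ equal $(-1,1,1)$ on triangle $g$ and zero elsewhere. Let $\nu$ equal $(2,1,1)$ on every triangle. These $k+1$ vectors form an orthogonal basis of $L^\perp$. Hence a residual $r=y-z$ that is supported on triangle $g$ and orthogonal to $\sigma_g$ satisfies
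\begin{equation}
\OPT(y)=\norm{Pr}^2=\frac{\ip{\nu}{r}^2}{6k}\le\frac{\norm r^2}k.
\label{eq:ring}
\end{equation}

Run a group-strategyproof mechanism on $y=\nu$, and choose a triangle $g$ with a nonzero residual. For each agent $i$ outside it in turn, replace $y_i$ by that agent's current prediction. This leaves the prediction for $i$ unchanged, since otherwise $i$ would gain by returning to the old report. So $i$ is indifferent between the old and new outcomes under either label. If another agent $j$ strictly preferred one of these outcomes, the coalition $\{i,j\}$ could deviate to it. Thus all other absolute residuals are unchanged.

At the end, the residual is nonzero and supported on triangle $g$. It is orthogonal to $\sigma_g$, because the reports on that triangle never changed. Now \eqref{eq:ring} gives ratio at least $k$.

For the second claim, $d=2k-1$ independent edges include two edges from all triangles but one. On $y=\nu$, interpolating them leaves a nonzero residual only on the remaining triangle, and \eqref{eq:ring} applies again.
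\end{proof}

\subsection{Symmetric designs: an upper bound for any number of agents}
\label{sec:symmetric}

Separation forces $h_j\ge1/K$, because $1\le B^j_{jj}\le Kh_j$. It therefore limits the number of agents to $Kd$. Symmetry permits a different repair, which has no such limit.

Call the design \emph{transitive} if some group of signed permutation matrices preserves $L$ and acts transitively on the agents. All leverages then equal $h=d/n$, and
\[
\kappa=\sum_j\pi(i,j)\,\frac{H_{ij}^2}{h^2}=h^{-3}\sum_jH_{ij}^4
\]
does not depend on $i$. It is the expected squared cosine between the whitened features of two consecutive agents on the walk. It is close to $1$ only if the walk usually stays among nearly parallel feature vectors.

\begin{theorem}[Transitive designs]
\label{thm:symmetric}
Every transitive design with $\kappa<1$ satisfies $\rho(X)\le4/(1-\sqrt\kappa)^2$.
\end{theorem}

\begin{proof}
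We damp the slow components of the field by adding $hI$ to its Laplacian, and compensate by amplifying the residuals with a matrix $W$.

Put $\gamma=1-\sqrt\kappa$. Let $\mathcal W$ be the set of symmetric matrices $W$ that commute with the group and satisfy $P\preceq W\preceq(2/\gamma)P$. This set is compact and convex, and it contains $P$. Its members satisfy $W=PWP$. For $W\in\mathcal W$, define
\[
C=(H\circ W+hI)^{-1},\qquad \Psi=I-H\circ C.
\]
Here $\pi=(H\circ H)/h$ is symmetric, and $H\circ W\succeq H\circ P=h(I-\pi)$. Since $1/(2-x)\le(1+x)/2$ on $[0,1]$, we get $0\preceq C\preceq(I+\pi)/(2h)$. By Cauchy--Schwarz, $\sum_j|H_{ij}|^3\le h^2\sqrt\kappa$. Consequently,
\[
0\preceq H\circ C\preceq\tfrac12\left(I+h^{-2}H\circ H\circ H\right)\preceq(1-\gamma/2)I.
\]
Thus $(\gamma/2)I\preceq\Psi\preceq I$.

The matrices $H\circ W$ and $C$ commute with the underlying unsigned permutations, so $\Psi$ commutes with the group. Therefore $W\mapsto(P\Psi P)^+$ maps $\mathcal W$ into itself. This map is continuous, because $P\Psi P$ has constant rank. By Brouwer's theorem it has a fixed point $W$.

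For this $W$, set $R=\Psi W$ and $M=I-R$. Then $PR=P$ and $RH=0$, so $PM=0$ and $MH=H$. Also $\tr R=\tr(RP)=\tr(PR)=n-d$. Transitivity makes the diagonal of $R$ constant, so $M_{ii}=h$.

Draw $\xi\sim N(0,C)$, and let $T=H\diag(\xi)W$. Then $T_{ii}=((H\circ W)\xi)_i$, so $\E[T_{ii}\xi_j]=(I-hC)_{ij}$. It follows that
\[
\E[T_{ii}T_{i\cdot}]=\sum_jH_{ij}(I-hC)_{ij}W_{j\cdot}=h(\Psi W)_{i\cdot}=M_{ii}R_{i\cdot}.
\]
By Lemma~\ref{lem:linear}, the mechanism $(M+T)y$ is SPIE. Its ratio is bounded by
\[
R^\top R+\E T^\top T=W(\Psi^2+I-\Psi)W\preceq W^2\preceq(4/\gamma^2)P.\qedhere
\]
\end{proof}

As an example, fit a trigonometric polynomial of degree $k\ge1$, so that $d=2k+1$, on $n\ge2d-1$ equally spaced points of the circle. Expanding the Dirichlet kernel shows that $n^3\sum_jH_{ij}^4$ counts the solutions of $a_1+a_2=a_3+a_4$ in $\{-k,\dots,k\}$. There are $(2d^3+d)/3$ of them. Hence $\kappa=\frac23+\frac1{3d^2}\le\frac{19}{27}$, and the price is below $155$ for all such $k$ and $n$.

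\section{Conclusion and Discussion}
\label{sec:discussion}

Squared individual loss does not by itself make truthful regression expensive. The price is bounded independently of the dimension in three cases: when the walk on the agents has a spectral gap, when the design is separated and its leverages are bounded away from one, and when it is transitive with $\kappa$ bounded away from one. For equal leverages and $d<n\le1.99d$, the price of every design is $n/(n-d)$ up to a logarithmic factor.

We have not characterized $\rho(X)$ for all designs. The main missing case has many agents of low leverage, slow mixing and no symmetry. The proof of Theorem~\ref{thm:symmetric} needs symmetry to fix the diagonal of $M$, and it would be interesting to find a substitute. We also do not know whether the logarithm in Corollary~\ref{cor:equal} can be removed. All of our mechanisms use unconstrained coefficients, so the question of \citet{huang2026} about convex hypothesis sets remains open.

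\subsection*{AI use statement}
The results and text of this paper were produced by an AI system. The proofs have not been independently refereed or machine-checked.

\begin{thebibliography}{99}

\bibitem[Cattaneo et~al.(2018)]{cattaneo2018}
M.~D. Cattaneo, M.~Jansson, and W.~K. Newey.
Inference in linear regression models with many covariates and heteroscedasticity.
\emph{Journal of the American Statistical Association}, 113, 2018.

\bibitem[Chen et~al.(2018)]{chen2018}
Y.~Chen, C.~Podimata, A.~D. Procaccia, and N.~Shah.
Strategyproof linear regression in high dimensions.
In \emph{EC}, 2018. arXiv:1805.10693.

\bibitem[Clarke(1971)]{clarke1971}
E.~H. Clarke.
Multipart pricing of public goods.
\emph{Public Choice}, 11, 1971.

\bibitem[Cole et~al.(2013)]{cole2013}
R.~Cole, V.~Gkatzelis, and G.~Goel.
Mechanism design for fair division: Allocating divisible items without payments.
In \emph{EC}, 2013.

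\bibitem[Dekel et~al.(2010)]{dekel2010}
O.~Dekel, F.~Fischer, and A.~D. Procaccia.
Incentive compatible regression learning.
\emph{Journal of Computer and System Sciences}, 76, 2010.

\bibitem[Derezi\'nski and Warmuth(2017)]{derezinski2017}
M.~Derezi\'nski and M.~K. Warmuth.
Unbiased estimates for linear regression via volume sampling.
In \emph{NeurIPS}, 2017.

\bibitem[Dobriban et~al.(2018)]{dobriban2018}
E.~Dobriban, W.~J. Su, Y.~Yang, and Z.~Zhang.
Robust inference under heteroskedasticity via the Hadamard estimator.
arXiv:1807.00347, 2018.

\bibitem[Hartline and Roughgarden(2008)]{hartline2008}
J.~D. Hartline and T.~Roughgarden.
Optimal mechanism design and money burning.
In \emph{STOC}, 2008.

\bibitem[Huang et~al.(2026)]{huang2026}
Y.~Huang, Y.~Pan, M.~Mitzenmacher, M.~Tambe, and Y.~Chen.
Tight efficiency guarantees for strategyproof linear regression.
arXiv:2609.33976, 2026.

\bibitem[Lee and Sidford(2014)]{lee2014}
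Y.~T. Lee and A.~Sidford.
Path finding methods for linear programming.
In \emph{FOCS}, 2014.

\bibitem[Perote and Perote-Pe\~na(2004)]{perote2004}
J.~Perote and J.~Perote-Pe\~na.
Strategy-proof estimators for simple regression.
\emph{Mathematical Social Sciences}, 47, 2004.

\bibitem[Rao(1970)]{rao1970}
C.~R. Rao.
Estimation of heteroscedastic variances in linear models.
\emph{Journal of the American Statistical Association}, 65, 1970.

\bibitem[Rhee et~al.(2026)]{rhee2026}
K.~Rhee, H.~Byun, and J.~Seo.
Contact geometry and covariance deficits in volume-sampled least squares.
arXiv:2608.26877, 2026.

\bibitem[Sheffield(2007)]{sheffield2007}
S.~Sheffield.
Gaussian free fields for mathematicians.
\emph{Probability Theory and Related Fields}, 139, 2007.

\bibitem[Wu(1986)]{wu1986}
C.~F.~J. Wu.
Jackknife, bootstrap and other resampling methods in regression analysis.
\emph{Annals of Statistics}, 14, 1986.

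\end{thebibliography}

\end{document}
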